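# On Local Pathwise Acceleration of Randomized Coordinate Descent in Matrix Completion by Epoch-Level Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Callahan, Vu and Raich accelerate randomized coordinate descent for matrix completion with a heavy-ball step every $t$ epochs, and derive a rate for the mean of the error. We give a scheme with the same order of cost whose rate holds for the error itself, with high probability. The guarantee is local. It assumes an $m\times n$ matrix with $m+n\ge8$, sampling that is injective on the tangent space, and a known lower bound on the spectral gap $\mu$. When the scheme is tuned to the gap and $t\mu\to0$, the squared error decays with exponent $(2+o(1))\sqrt{\eta_t\mu/t}$ per epoch. Here $\eta_1=3/5$, $\eta_t>1$ for every $t\ge2$, and $\eta_t\to4$, whereas the earlier rate for the mean corresponds to $\eta_t=1$. For the linearized problem, we prove that the limit $4$ is optimal among schemes with predetermined coefficients. We also prove that the heavy-ball scheme has worst-case mean-square exponent $O(\mu^{2/3})$ on that problem, however it is tuned.**

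***Index Terms*—matrix completion, coordinate descent, momentum, mean-square stability, local convergence.**

## I. Introduction

In matrix completion, a matrix $M\in\mathbb R^{m\times n}$ of rank $r$ is observed on a set $\Omega$ of $s$ positions, and the other entries are to be inferred. We consider the factored formulation

$$\min_{w=(A,B)} f(w)=\tfrac12\|\mathcal P_\Omega(AB^\top-M)\|_F^2,\tag{1}$$

where $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{n\times r}$, and $\mathcal P_\Omega$ zeroes the unobserved entries. There are $N=(m+n)r$ unknowns. An *epoch* of randomized coordinate descent (RCD) consists of $N$ updates and has expected cost $O(sr)$ [1]. Its local rate is governed by a spectral gap $\mu$, defined in Section II. We say that a squared error has *exponent* $g$ if it decays like $e^{-g\cdot\text{epochs}}$.

Callahan, Vu and Raich [2] add a heavy-ball step after every $t$ epochs. Their main theorem, supported by a proof sketch, gives $\|\mathbb E[A_kB_k^\top-M]\|_F^2$ an exponent of about $2\sqrt{\mu/t}$. As they note, the mean need not describe an individual run.

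The same issue arises for linear systems. Heavy-ball momentum accelerates the mean [3] but can fail to accelerate the mean square [4], unless many updates computed at one point are averaged [5], [6]. Accelerated coordinate and projection methods [7]–[11] do control the mean square, with standard exponent $\sqrt\mu$, but they apply momentum after every update. Outer-loop momentum has been analyzed for regularized subproblems [12] and for variance-reduced epochs [13]. Those results do not cover plain RCD epochs. Overrelaxed alternating minimization [14] and Gauss–Newton methods [15] use different basic operations, and we make no comparison with them.

**Contributions.** We prove a local, high-probability accelerated rate for (1) with one momentum step every $t$ epochs, under the assumptions listed in the abstract (Theorem 1). As $t\mu\to0$, it compares with earlier work as follows.

- For every $t\ge2$, individual runs converge faster than the rate given in [2] for the mean. The ratio of the exponents tends to $2$ as $t$ grows.
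- For $t=1$, the exponent exceeds $1.54\sqrt\mu$. This is below the mean exponent of [2], but above the standard guarantee for momentum after every update.

Theorem 2 gives three limits for the linearized problem. The heavy-ball scheme needs order $\mu^{-2/3}$ epochs per digit in the worst case, against $\mu^{-1/2}$ for ours. The limiting ratio $2$ cannot be improved with predetermined coefficients. Finally, the $t=1$ rate of [2] cannot hold in mean square with a dimension-free constant for any span method that samples coordinates uniformly and independently.

**Notation.** We write $\|y\|_X^2=y^\top Xy$, use $\preceq$ for the semidefinite order, and let $\oint$ denote the average over the unit circle $|z|=1$. The index $k$ counts momentum steps, which are $L=tN$ updates apart.

## II. Background

### A. Momentum for random linear iterations

Let $\Pi_k$ be i.i.d. matrices whose mean $T$ is symmetric, positive semidefinite, and has spectral radius $\rho<1$. The heavy-ball iteration [16] is

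$$y_{k+1}=\Pi_ky_k+\beta(y_k-y_{k-1}),\qquad y_{-1}=y_0.\tag{2}$$

For $\beta^*=(1-\sqrt{1-\rho})^2$, the quantity $\|\mathbb Ey_k\|^2$ has asymptotic rate $\beta^*$. However, the recursion also amplifies the fluctuations $(\Pi_k-T)y_k$.

We measure this amplification with a standard formula. Let $\chi$ be a real monic quadratic and put $\chi_\pm=\chi(\pm1)$. Its roots lie in the open unit disk if $\chi_+$, $\chi_-$ and $4-\chi_+-\chi_-$ are positive. In that case, every real polynomial $g$ of degree at most one satisfies

$$\oint\Big|\frac g\chi\Big|^2=\frac{g(1)^2/\chi_++g(-1)^2/\chi_-}{4-\chi_+-\chi_-}.\tag{3}$$

This is the variance formula for an ARMA(2,1) process. It follows from the Yule–Walker equations, which give $\oint(1\pm\operatorname{Re}z)|\chi|^{-2}=2/(\chi_\pm(4-\chi_+-\chi_-))$.

### B. Randomized coordinate descent for matrix completion

*1) Algorithm:* An update draws one of the $N$ coordinates uniformly and independently, and minimizes $f$ exactly along it. If $f$ is constant along that coordinate, nothing changes. We write $\mathrm{RCD}_t(w)$ for the result of $L$ updates started at $w$.

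*2) Error analysis:* Fix $w_*=(A_*,B_*)$ with $A_*B_*^\top=M$. Let $R(w)\in\mathbb R^s$ list the observed entries of $AB^\top-M$, and let $J$ be its Jacobian at $w_*$.

**Assumption 1.** *No nonzero tangent matrix $A'B_*^\top+A_*B'^\top$ vanishes on $\Omega$, and $m+n\ge8$.*

The first condition is the full-rank condition used in [2]. It implies that every column of $J$ is nonzero. The second condition only fixes our constants.

Let $a_i=Je_i/\|Je_i\|$. On the space $\mathcal E=\operatorname{range}J$, define

$$Q=\frac1N\sum_{i=1}^Na_ia_i^\top,\qquad T=(I-Q)^L,$$

and set

$$\mu=N\lambda_{\min}(Q),\qquad \rho_t=(1-\mu/N)^L.$$

For the balanced singular value factorization, $Q$ is orthogonally similar to the matrix in [2, Eq. (6)], so $\rho_t$ is the same as in [2].

The *linearized problem* has objective $\tilde f(w)=\frac12\|y\|^2$, where $y=J(w-w_*)$. On this problem, updating coordinate $i$ maps $y$ to $(I-a_ia_i^\top)y$. Hence $L$ updates map $y$ to $\Pi y$, where $\Pi$ is a product of random projections and $\mathbb E\Pi=T$. The displacement of $w$ is $Ky$ for a random linear map $K$ with $JK=\Pi-I$. The analysis in [2] concerns the mean of (2) for this $\Pi$.

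## III. Proposed Algorithm

The routine uses three coefficients $\alpha,\beta,\gamma$.

1. Choose $w_0=(A_0,B_0)$ and set $v_0=0$.
2. For $k=0,1,\ldots$, compute

$$\begin{aligned}\Delta_k&=\mathrm{RCD}_t(w_k)-w_k,\\ w_{k+1}&=w_k+\alpha\Delta_k+v_k,\\ v_{k+1}&=\beta(w_{k+1}-w_k)-\gamma\Delta_k.\end{aligned}\tag{4}$$

The momentum step of [2] is the case $\alpha=1$, $\gamma=0$. Three-coefficient updates are familiar when $\Delta_k$ is a single coordinate or projection step [7], [10], [11]. Here $\Delta_k$ comprises $tN$ sequential steps, which calls for different coefficients and a different analysis.

**Remark 1.** *A momentum step and the recomputation of the residual cost $O(sr)$, so the expected cost per epoch remains $O(sr)$. No periodic refactorization is used, and $M$ may have repeated singular values.*

**Choice of coefficients.** The following numbers depend only on $t$:

$$d=\frac3{2t},\quad u=\max\Big\{d,\frac{\sqrt d}2\Big\},\quad \eta=\eta_t=\frac4{1+2u}-\frac d{(1+d)u},\quad b=u\eta.\tag{5}$$

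For $t\le6$ we have $u=d$ and $\eta_t=\frac{6t(t+1)}{(2t+3)(t+3)}$. For $t\ge6$ we have $u\le\frac14$ and $\eta_t\ge\max\{5/3,\,4-8/\sqrt t\}$. Thus $\eta_1=3/5$, $1<\eta_t<4$ for $t\ge2$, and $\eta_t\to4$.

Given a lower bound $h$ on $1-\rho_t$, put

$$\epsilon=(2h)^{1/4},\quad\theta=\sqrt{\eta h},\quad z_1=1+(1-\epsilon)\theta,\quad z_2=1-\theta,\quad c=\frac{(1+z_1)(1+z_2)}4,$$

and take

$$\varrho=1/z_1,\qquad\alpha=c\varrho(\eta+b),\qquad\beta=\varrho z_2,\qquad\gamma=c\varrho^2b.\tag{6}$$

**Theorem 1.** *Let Assumption 1 hold, let $t\ge1$ be an integer, and let $0<h\le\min\{1-\rho_t,1/32\}$. There is $\delta_0=\delta_0(w_*,\Omega,t,h)>0$ with the following property. If $p\in(0,1)$ and $\|w_0-w_*\|\le\delta_0\sqrt p$, then on an event $\mathcal A$ of probability at least $1-p$, the iterates (4)–(6) satisfy*

$$f(w_k)\le\frac{40t}{p\,h^2}\,\varrho^{2k}f(w_0)\quad\text{for all }k\ge0,\qquad \varrho=\frac1{1+(1-(2h)^{1/4})\sqrt{\eta_th}}.\tag{7}$$

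*On $\mathcal A$ we also have $\|A_kB_k^\top-M\|_F^2\le Cf(w_k)$, where $C$ depends only on $M$ and $\Omega$. Moreover,*

$$\mathbb E[f(w_k)\mathbf 1_{\mathcal A}]\le40t\,h^{-2}\varrho^{2k}f(w_0).$$

With $h=1-\rho_t$ and $t\mu\to0$, the exponent in (7) is $(2+o(1))\sqrt{\eta_t\mu/t}$. The next theorem limits what other schemes can do. Its instances all satisfy Assumption 1 and have balanced factors with distinct singular values.

**Theorem 2.** *Fix $\mu\in(0,1)$ and an integer $t\ge1$. The following statements hold for the linearized problem.*

*(a) There is a rank-4 instance with gap $\mu$ such that, for every $\beta\in[0,1)$ and some $y_0$, the iteration (2) satisfies*

$$\limsup_{k\to\infty}\frac{\log\mathbb E\|y_k\|^2}{tk}\ge-128\mu^{2/3}.$$

*If $\beta=\beta^*$ and $t\le\mu^{-1/3}/200$, the left side is positive.*

*(b) Consider any scheme $w_{k+1}=w_0+\sum_{j\le k}c_{kj}\Delta_j$ whose coefficients depend only on $k,j,t,\mu,N$. For every $k$ there are a rank-4 instance with gap $\mu$ and a vector $y_0\ne0$ such that*

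$$\|\mathbb Ey_k\|\ge\Big(\frac{1-\sqrt{h'}}{1+\sqrt{h'}}\Big)^k\|y_0\|,\qquad\text{provided }h'=\frac{1-\rho_t}{1-e^{-t}}<1.$$

*(c) Call a method a span method if it changes only coordinates at which it has seen a nonzero partial derivative. Suppose each step evaluates one partial derivative, with an independent uniform index. For every $k_0$ there are an instance with gap at least $\mu$ and a start with $\tilde f(w_0)>0$ such that every span method has, after $k\le k_0$ epochs,*

$$\mathbb E\tilde f\ge\tfrac\mu2\,e^{-(2\sqrt\mu-\mu)k}\,\tilde f(w_0).$$

**Remark 2.** *For $t=1$ we have $-\log\beta^*\ge2\sqrt{1-e^{-\mu}}>2\sqrt\mu-\mu$. By (c), the rate $\beta^*$ is therefore unattainable in mean square with a dimension-free constant. By Theorem 1, it is surpassed for every $t\ge2$ once $\mu$ is small enough.*

## IV. Error Analysis

We first bound the variance produced by $t$ epochs, and then its amplification by (4). Closing this loop in the frequency domain follows the classical approach to multiplicative noise [17]. The main new ingredient is Lemma 1. Throughout, $\Theta_0=(I-T^2)^{-1}$.

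### A. The variance of $t$ epochs

**Lemma 1.** *There is a symmetric matrix $\Psi$ such that $\Theta=\Theta_0+\Psi$ and $\Lambda=\Psi-T\Psi T$ satisfy*

$$\mathbb E\|(\Pi-T)y\|_\Theta^2=\|y\|_\Lambda^2,\qquad0\preceq\Lambda\preceq\tfrac5{7t}(I-T^2),\qquad0\preceq\Psi\preceq\tfrac5{7t}I.$$

*Proof.* The vectors $a_i$ belonging to one column of $A$ or of $B$ have disjoint supports. There are $2r$ such columns, so $Q\preceq\frac{2r}NI\preceq\frac14I$. Also $a_ia_i^\top\preceq NQ$, which gives $a_i^\top Q^{-1}a_i\le N$. The latter is the usual bound on the variance parameter in [10].

Define the order-preserving map

$$\begin{aligned}\mathcal S(X)&=\frac1N\sum_i(I-a_ia_i^\top)X(I-a_ia_i^\top)\\&=X-QX-XQ+\frac1N\sum_i(a_i^\top Xa_i)\,a_ia_i^\top.\end{aligned}\tag{8}$$

Then $\mathbb E[\Pi^\top X\Pi]=\mathcal S^L(X)$. Since $\mathcal S(I)=I-Q$, the sequence $\mathcal S^j(I)$ is nonincreasing. Moreover, $\mathcal S(Q^{-1}+NI)\preceq Q^{-1}+NI-2I$. Telescoping gives

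$$\sum_{j\ge0}\mathcal S^j(I)\preceq\tfrac12(Q^{-1}+NI).\tag{9}$$

Set $\Theta=\sum_{k\ge0}\mathcal S^{kL}(I)$ and $\Psi=\Theta-\Theta_0$. From $\mathcal S^L(\Theta)=\Theta-I$ and $\Theta_0-T\Theta_0T=I$ we obtain

$$\Lambda=\mathcal S^L(\Theta)-T\Theta T=\mathbb E[(\Pi-T)^\top\Theta(\Pi-T)]\succeq0.$$

Because $\Psi=\sum_{k\ge0}T^k\Lambda T^k$, it remains only to prove the upper bound on $\Lambda$.

For $X\succeq0$ we have $X-QX-XQ\preceq(I-Q)X(I-Q)$. Applying this $L$ times in (8) gives

$$\|y\|_\Lambda^2\le\frac1N\sum_i\sum_{j=0}^{L-1}\pi_{ij}\phi_{ij}^2,\qquad\pi_{ij}=a_i^\top\mathcal S^{L-1-j}(\Theta)a_i,\quad\phi_{ij}=a_i^\top(I-Q)^jy.$$

For each $i$, the weights $\pi_{ij}$ are nonnegative and nondecreasing in $j$. By (9), they sum to at most $N$.

For any nondecreasing probability weights $\pi_0,\ldots,\pi_{L-1}$, summation by parts gives

$$\sum_j\Big(\pi_j-\frac1L\Big)\phi_j^2=\sum_{j=1}^{L-1}\Big(\frac jL-\sum_{l<j}\pi_l\Big)(\phi_j^2-\phi_{j-1}^2),$$

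and the $j$th coefficient on the right lies in $[0,j/L]$. The inequality $4xx'\le(x+x')^2$ gives

$$j(\phi_j^2-\phi_{j-1}^2)_+\le\Big(j(\phi_j-\phi_{j-1})+\frac{\phi_j+\phi_{j-1}}4\Big)^2.$$

Apply these two facts for each $i$, after normalizing the weights. The resulting coefficients do not depend on $i$, so averaging over $i$ yields $\Lambda\preceq t^{-1}g(Q)$. Here, with $x=1-q$,

$$g(q)=q\sum_{j=0}^{L-1}x^{2j}+q\sum_{j=1}^{L-1}x^{2j-2}\Big(\frac{1+x}4-jq\Big)^2.$$

The $j$th term of the second sum equals

$$\frac q{1+x}\big[j(j-1)x^{2j-2}-j(j+1)x^{2j}\big]+x^{2j-2}\Big[\frac{(1+x)^2}{16}+\frac{jq^3}{2(1+x)}\Big].$$

The first brackets telescope to a nonpositive number. Also $(1-x^2)\sum_{j=1}^{L-1}jx^{2j-2}\le\sum_{j=1}^{L-1}x^{2j-2}$. For $0<q\le\frac14$ it follows that

$$g(q)\le\Big[1+\frac{(2-q)^2}{16}+\frac{q^2}{2(2-q)^2}\Big]\frac{1-x^{2L}}{2-q}\le\frac54\cdot\frac47\,(1-x^{2L}).\qquad\blacksquare$$

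### B. Amplification by the momentum step

The eigenvalues $\lambda$ of $I-T$ lie in $[h,1]$. For $\lambda$ in this interval, define

$$D(z)=c\big((\eta+b)z-b\big),\qquad\chi_\lambda(z)=(z-z_1)(z-z_2)+\lambda D(z),\qquad\Phi(\lambda)=\oint\Big|\frac D{\chi_\lambda}\Big|^2.$$

**Lemma 2.** *For $\lambda\in[h,1]$, the roots of $\chi_\lambda$ lie in the open unit disk. With $\tau=1-\lambda$,*

$$(1-\tau^2)\Phi(\lambda)-1\le\frac{4t}{3(1-\tau^2)}.\tag{10}$$

*Moreover, $|\chi_1|\le|D|$ on the unit circle.*

*Proof.* Put $\sigma=\eta+2b=4-\frac{d/u+2d}{1+d}$. Since $u\ge d$ and $d\le\frac32$, we have $\frac{12}5\le\sigma<4$.

If $u=d$, then $b=1-\frac1{(1+d)(1+2d)}\le\frac9{10}$. Otherwise $u\le\frac14$ and $b\le\frac23$. In both cases $b^2=bu\eta\le2\eta$.

Next, $\epsilon\le\frac12$ and $\theta^2\le2\epsilon^4\le\frac18$. Therefore

$$\frac{\epsilon\theta}2\le1-c=\frac{\epsilon\theta}2+\frac{(1-\epsilon)\theta^2}4\le\epsilon^3\le\frac18.$$

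*Location of the roots.* Let $\kappa=(1-\epsilon)h/c<h$ and $\kappa'=h/(c\epsilon)$. For $\chi=\chi_\lambda$,

$$\chi_+=c\eta(\lambda-\kappa),\qquad\chi_-=c(4-\sigma\lambda),$$

$$4-\chi_+-\chi_-\ge2cb\lambda+4(1-c)\ge2cb(\lambda+\kappa').$$

The last step uses $\epsilon^2\theta=\sqrt{2\eta}\,h\ge bh$. All three quantities are positive, so the roots lie in the open disk.

*Proof of (10).* We have

$$\frac1\kappa-\frac1{\kappa'}=\frac ch\Big(\frac1{1-\epsilon}-\epsilon\Big)\ge\frac{(1-\epsilon^3)(1+\epsilon^2+\epsilon^3)}h\ge\frac1\lambda,$$

so $(\lambda-\kappa)(\lambda+\kappa')\ge\lambda^2$. Formula (3) now gives

$$\Phi(\lambda)\le\frac1{2b\lambda}\Big(\frac\eta\lambda+\frac{\sigma^2}{4-\sigma\lambda}\Big)=\frac{2\eta+b\sigma\lambda}{b\lambda^2(4-\sigma\lambda)}.$$

Define $\psi(\lambda)=2\eta/\sigma-(1-b)\lambda$, so that $2-\lambda-\psi=b(4-\sigma\lambda)/\sigma$. Substituting $1-\tau^2=\lambda(2-\lambda)$, we obtain

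$$(1-\tau^2)\big[(1-\tau^2)\Phi(\lambda)-1\big]\le\frac{2\psi\,(2-\lambda)}{2-\lambda-\psi}.\tag{11}$$

By (5), $\psi(0)=\frac2{1+2u}\le\frac2{1+2d}$ and $\psi(1)=\frac1{1+d}$. The positive affine function $\psi$ thus lies below the concave function $\frac{2-\lambda}{1+d(2-\lambda)}$ at both ends of $[0,1]$, and hence throughout. This means $\frac1\psi-\frac1{2-\lambda}\ge d$. The right side of (11) is therefore at most $2/d=4t/3$.

*The bound on the circle.* Let $|z|=1$, $x=(1-\operatorname{Re}z)/2$ and $\chi=\chi_1$. Expansion gives

$$|D|^2=c^2\big(\eta^2(1-x)+\sigma^2x\big),$$

$$|\chi|^2=\chi_+^2(1-x)+\chi_-^2x+8x(1-x)(2-\chi_+-\chi_-).$$

Here $0<\chi_+\le c\eta$ and $c^2\sigma^2-\chi_-^2=8c^2(\sigma-2)\ge8\cdot\frac3{10}$. Also $\chi_++\chi_-\ge c(4-2b)-\theta^2\ge\frac95$. Hence $|D|^2-|\chi|^2\ge8x(\frac3{10}-\frac15)\ge0$. ∎

### C. The linearized iteration

On the linearized problem, (4) becomes

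$$y_{k+1}=y_k+Jv_k+\alpha(\Pi_k-I)y_k,\qquad v_{k+1}=\beta v_k+(\alpha\beta-\gamma)K_ky_k.\tag{12}$$

**Lemma 3.** *For every $(y_0,v_0)\in\mathcal E\times\mathbb R^N$, the sum $\sum_k\varrho^{-2k}\mathbb E\|y_k\|^2$ is finite. If $v_0=0$, it is at most $36t\,h^{-2}\|y_0\|^2$.*

*Proof.* Let $Y_k=\varrho^{-k}y_k$ and $\xi_k=(\Pi_k-T)Y_k$. In an eigendirection of $I-T$ with eigenvalue $\lambda$, equations (6) and (12) give the identity of formal series

$$\chi_\lambda(z)\sum_kY_kz^{-k}=z(z-z_2)y_0+z\varrho^{-1}Jv_0+D(z)\sum_k\xi_kz^{-k}.\tag{13}$$

Put $\omega=\chi_1/D$ and $G(z)=(\omega(z)I-T)^{-1}$. The eigenvalues of $G$ are $D/\chi_\lambda$. By Lemma 2, $G=\sum_{j\ge1}G_jz^{-j}$ on $|z|\ge1$, the means $\mathbb EY_k$ are square summable, and

$$Y_k=\mathbb EY_k+\sum_{j<k}G_{k-j}\xi_j.$$

Write $\mathcal G(X)=\oint G^*XG=\sum_jG_jXG_j$. The $\xi_j$ are martingale differences. Hence, for $X\succeq0$ and every $l$,

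$$\sum_{k\le l}\mathbb E\|Y_k\|_X^2\le\sum_{k\ge0}\|\mathbb EY_k\|_X^2+\sum_{k\le l}\mathbb E\|\xi_k\|_{\mathcal G(X)}^2.\tag{14}$$

Since $\omega G=I+TG$ and $\oint G=0$, every symmetric $X$ satisfies

$$\mathcal G(X-TXT)=X+\oint(1-|\omega|^2)\,G^*XG.$$

By Lemma 2, $|\omega|\le1$ on the circle, so the last integral is monotone in $X$. Apply the identity to $X=\Psi\preceq\frac5{7t}I$ and to $X=I$, and use (10):

$$\mathcal G(\Lambda)\preceq\Psi+\tfrac5{7t}\big(\mathcal G(I-T^2)-I\big)\preceq\Psi+\tfrac{20}{21}\Theta_0=\Theta-\tfrac1{21}\Theta_0.$$

Now take $X=\Lambda$ in (14). By Lemma 1, the left side equals $\sum_{k\le l}\mathbb E\|\xi_k\|_\Theta^2$. Cancelling this finite sum and letting $l\to\infty$ gives

$$\sum_k\mathbb E\|\xi_k\|_{\Theta_0}^2\le21\sum_k\|\mathbb EY_k\|_\Lambda^2\le\frac{15}t\,W,\qquad W=\sum_k\|\mathbb EY_k\|_{I-T^2}^2.$$

By (10), $(1-\tau^2)\Phi(\lambda)\le\frac{3t}{2h}$, so $\mathcal G(I)\preceq\frac{3t}{2h}\Theta_0$. Taking $X=I$ in (14) gives

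$$\sum_k\mathbb E\|Y_k\|^2\le\frac Wh+\frac{45W}{2h}\le\frac{24W}h<\infty.$$

Finally, let $v_0=0$. We have $|1-z_2|=\theta\le c\eta=D(1)$ and $|1+z_2|\le2\le c\sigma=|D(-1)|$. Thus (3) gives $\oint|(z-z_2)/\chi_\lambda|^2\le\Phi(\lambda)$. By (13), $W\le\frac{3t}{2h}\|y_0\|^2$. ∎

### D. Proof of Theorem 1

Implied constants may depend on $(w_*,\Omega,t,h)$, but not on $k$, $p$, $\delta_0$ or the small radius $\delta$ chosen below. Let $y(w)$ be the orthogonal projection of $R(w)$ onto $\mathcal E$.

*Linearization error.* Suppose $\|w-w_*\|=O(\delta)$. Split $X=AB^\top-M$ into blocks in the singular bases of $M$, and let $\Sigma$ hold the nonzero singular values. Since $AB^\top$ has rank at most $r$,

$$X_{22}=X_{21}(\Sigma+X_{11})^{-1}X_{12}.$$

So $X$ is a tangent matrix plus $O(\|X\|_F^2)$. For small $\delta$, Assumption 1 then gives

$$\|X\|_F\le C'\|y(w)\|,\qquad R(w)=y(w)+O(\delta\|y(w)\|),\tag{15}$$

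where $C'$ depends only on $M$ and $\Omega$.

The Jacobian at $w$ is $J+O(\delta)$. An update of coordinate $i$ therefore moves it by $-a_i^\top y(w)/\|Je_i\|+O(\delta\|y(w)\|)$. For $w'$ also within $O(\delta)$ of $w_*$,

$$y(w')-y(w)=J(w'-w)+O(\delta\|w'-w\|).$$

Suppose now that $\|w_k-w_*\|+\|v_k\|\le\delta$. Induction over the $L$ updates gives $\Delta_k=K_ky(w_k)+O(\delta\|y(w_k)\|)$, uniformly over the finitely many index sequences. The state $x_k=(y(w_k),v_k)$ thus satisfies

$$x_{k+1}=\mathcal F_kx_k+O(\delta\|x_k\|),\qquad\|w_{k+1}-w_k\|=O(\|x_k\|),\tag{16}$$

where $\mathcal F_k$ is the linear map (12). The state contains all of $v_k$, including its component in $\ker J$.

*A Lyapunov function.* For the linear iteration (12) started at $x=(y_0,v_0)$, define

$$V(x)=\sum_{k\ge0}\varrho^{-2k}\,\mathbb E\big(\|y_k\|^2+\zeta\|v_k\|^2\big),\qquad\zeta>0.$$

This is finite by Lemma 3, the inequality $0<\beta<\varrho$, and Young's convolution inequality. It is a positive definite quadratic form. Fix $\zeta$ so small that $V(y,0)\le37t\,h^{-2}\|y\|^2$ for all $y$. For some $\varrho_1<\varrho$,

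$$\mathbb EV(\mathcal F_0x)=\varrho^2\big(V(x)-\|y_0\|^2-\zeta\|v_0\|^2\big)\le\varrho_1^2V(x).$$

By (16) and Minkowski's inequality, we can fix $\delta$ so small that

$$\mathbb E[V(x_{k+1})\mid\text{past}]\le(\varrho_1+O(\delta))^2V(x_k)\le\varrho^2V(x_k)$$

whenever $\|w_k-w_*\|+\|v_k\|\le\delta$. By (15), we may also require $2f(w)\le\frac{40}{37}\|y(w)\|^2$ for $\|w-w_*\|\le\delta$.

*Staying near the solution.* Let $k_*$ be the first $k$ with $\|w_k-w_*\|+\|v_k\|>\delta$. Then

$$S_k=\varrho^{-2(k\wedge k_*)}V(x_{k\wedge k_*})$$

is a nonnegative supermartingale. By Ville's maximal inequality, the event $\mathcal A=\{\sup_kS_k\le S_0/p\}$ has probability at least $1-p$.

On $\mathcal A$ we have $\|x_k\|=O(\delta_0\varrho^k)$ for $k\le k_*$. Summing the second bound in (16) gives $\|w_k-w_*\|+\|v_k\|=O(\delta_0)$ for every finite $k\le k_*$. For small $\delta_0$, this forces $k_*=\infty$ on $\mathcal A$.

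On $\mathcal A$, therefore, $2f(w_k)\le\frac{40}{37}\varrho^{2k}S_k$ for all $k$. Also $\mathbb ES_k\le S_0\le74t\,h^{-2}f(w_0)$. These two bounds and (15) give all the claims. ∎

### E. Proof of Theorem 2

*The instances.* Let $F\in\mathbb R^{r\times r}$ be invertible with spectral norm at most $2$, and let $\Sigma$ be diagonal with distinct positive entries. Take $m=r+1$, $n=2r$ and

$$A_*=\begin{bmatrix}0\\I_r\end{bmatrix}\Sigma^{1/2},\qquad B_*=U\Sigma^{1/2},\qquad U=\begin{bmatrix}F/2\\(I-F^\top F/4)^{1/2}\end{bmatrix}.$$

Observe everything except the last $r$ entries of the first row.

The first row of $A_*$ is zero, so $J$ splits into two blocks. The first row of $A$ contributes the block $\frac12F\Sigma^{1/2}$. On the other $r\times2r$ observed entries, $NQ$ acts as $Y\mapsto Y+YUU^\top$, with eigenvalues $1$ and $2$.

Thus $\operatorname{rank}J=r+2r^2=(m+n-r)r$, which is the dimension of the tangent space. So Assumption 1 holds for $r\ge3$. The gap equals the smallest eigenvalue of the Gram matrix of the normalized columns of $F$.

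For (a) and (b), let $F$ have two diagonal $2\times2$ blocks with unit columns. The columns have inner product $1-\mu$ in the first block and $1-\mu'$ in the second, where $\mu'\in[\mu,1]$. Then $N=52$, the gap is $\mu$, and both planes are invariant under $\Pi$.

*(a)* Put $h=1-\rho_t\le t\mu$. Along the slow direction of the first plane, the mean of (2) has characteristic polynomial $(z-1)(z-\beta)+hz$. Let $\varrho_H<1$ be the largest modulus of its roots. Since $1$ is not a root, the start $y_{-1}=y_0$ gives $\limsup\|\mathbb Ey_k\|^{1/k}=\varrho_H$. The other root has modulus at most $\min\{\varrho_H,\sqrt\beta\}$, so evaluating the polynomial at $z=1$ gives

$$1-\varrho_H\le\min\Big\{\sqrt h,\ \frac h{1-\sqrt\beta}\Big\}.\tag{17}$$

If $t>\mu^{-1/3}/64$, take $\mu'=1$. By (17), $\varrho_H\ge\rho_t/(1+\sqrt h)$. The exponent is then at most $4\mu+2\sqrt{\mu/t}\le20\mu^{2/3}$.

Otherwise take $\mu'=1/(8t)$. Let $a_1,a_2$ be the columns in the second plane, and let $e,e'$ be unit vectors along $a_1-a_2$ and $a_1+a_2$. These two coordinates are drawn $X\sim\mathrm{Bin}(L,2/N)$ times in a period. Given $X\ge1$, the number of switches between them is $Z\sim\mathrm{Bin}(X-1,\frac12)$, and

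$$e^\top\Pi e=(1-\mu'/2)(1-\mu')^Z.$$

With $x=(1-\mu'/2)^2$, its conditional variance is

$$x\big[(x+\mu'^2/4)^{X-1}-x^{X-1}\big]\ge\tfrac14\mu'^2(X-1)(1-\mu'X).$$

The lower bound also holds when $X=0$. Therefore

$$\operatorname{Var}(e^\top\Pi e)\ge\tfrac14\mu'^2(2t-1-4\mu't^2)\ge\frac1{512t}.$$

Swapping $a_1$ and $a_2$ shows that $e^\top\Pi e$ and $e^\top\Pi e'$ are uncorrelated. Hence $e^\top(\Pi_k-T)y_k$ has conditional variance at least $(e^\top y_k)^2/(512t)$.

Start at $y_0=e$ and put $E_k=\mathbb E(e^\top y_k)^2$. Let $g_1,g_2,\ldots$ be the impulse response of the mean recursion along $e$. Then $E_0=1$ and

$$E_k\ge\frac1{512t}\sum_{j<k}g_{k-j}^2E_j.$$

By (3) with $\chi_++\chi_-=2(1+\beta)$, we have $\sum_jg_j^2\ge1/(1-\beta^2)$.

Suppose $1-\sqrt\beta<1/(2048t)$. Then $\sum_jg_j^2>512t$, so $\sum_jg_j^2z^j\ge512t$ for some $z\in(0,1)$. It follows that $\sum_kE_kz^k\ge1+\sum_kE_kz^k$. The series diverges, and $\limsup E_k^{1/k}>1$. This case includes $\beta=\beta^*$ with $t\le\mu^{-1/3}/200$, because $1-\sqrt{\beta^*}\le\sqrt{t\mu}$.

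If instead $1-\sqrt\beta\ge1/(2048t)$, then (17) gives $1-\varrho_H\le2048t^2\mu\le\frac12$. The exponent is at most $8192t\mu\le128\mu^{2/3}$.

*(b)* This is the classical Chebyshev argument. We have $\mathbb Ey_k=g(I-T)y_0$ for a polynomial $g$ with $\deg g\le k$ and $g(0)=1$, which does not depend on $\mu'$. As $\mu'$ ranges over $[\mu,1]$, the eigenvalue $1-(1-\mu'/N)^L$ of $I-T$ covers $[1-\rho_t,1-e^{-t}]$. The maximum of $|g|$ on this interval is at least $1/C_k\big(\frac{1+h'}{1-h'}\big)$, where $C_k$ is the Chebyshev polynomial. This is at least the stated factor.

*(c)* We use a tree version of the chain constructions in [8], [18]. Index the columns of $F$ by the vertices of a complete $\nu$-ary tree of depth $\ell$, with $\nu$ large. Set

$$(Sx)_i=\nu^{-1/2}\sum_{j\text{ child of }i}x_j,\qquad q=1-\sqrt{\mu(1+1/\nu)},\qquad F=I-qS.$$

Since $S$ has spectral norm $1$, we have $\|Fx\|\ge(1-q)\|x\|$. The squared column norms of $F$ are at most $1+1/\nu$, so the gap is at least $\mu$.

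Let $x$ be the first row of $A$, scaled by $\frac12\Sigma^{1/2}$. Start at $x_0=(F^\top F)^{-1}e_{\rm root}$, with all other coordinates exact. Let $u_j$ be the normalized indicator of level $j$. Then $Fx_0=\sum_{j\le\ell}q^ju_j$, so $2\tilde f(w_0)\le1/(1-q^2)$. The coefficient of $u_j$ in $x_0$ is at least $q^j$.

Call a vertex *reached* once its path from the root has appeared as a subsequence of the sampled indices. The initial gradient is supported at the root, and $F^\top F$ couples a vertex only to its parent, children and siblings. By induction, a nonzero partial derivative at a non-root vertex requires its parent to have been reached already. Hence only reached coordinates can change.

After $k$ epochs, a vertex of level $j$ is unreached with probability $\Pr(Z\le j)$, where $Z\sim\mathrm{Bin}(kN,1/N)$. Since $2\tilde f\ge\mu\|x\|^2$,

$$\frac{\mathbb E\tilde f}{\tilde f(w_0)}\ge\mu(1-q^2)\sum_{j\le\ell}q^{2j}\Pr(Z\le j)\ge\mu\Big[\Big(1-\frac{1-q^2}N\Big)^{kN}-q^{2\ell+2}\Big].$$

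As $\nu,\ell\to\infty$, the right side tends to $\mu e^{-(2\sqrt\mu-\mu)k}$, uniformly for $k\le k_0$. ∎

## V. Numerical Comparison

The table evaluates the formulas above and contains no simulations. It lists exponents per epoch, in units of $\sqrt\mu$, in the limit $\mu\to0$. The last column is the ceiling $\min\{2,\,4/\sqrt{t(1-e^{-t})}\}$ that Theorem 2(b) and (c) place on dimension-free guarantees with predetermined coefficients.

| $t$ | Heavy ball, mean only [2] | Theorem 1, individual runs | Ceiling |
|---|---|---|---|
| 1 | 2.000 | 1.549 | 2.000 |
| 2 | 1.414 | 1.434 | 2.000 |
| 3 | 1.155 | 1.333 | 2.000 |
| 5 | 0.894 | 1.177 | 1.795 |
| 24 | 0.408 | 0.674 | 0.816 |
| 150 | 0.163 | 0.303 | 0.327 |

In the same limit, the linearized heavy-ball iteration with $\beta^*$ has an unbounded second moment in the worst case, for every row of the table. Our limiting values are approached slowly, because of the factor $1-(2h)^{1/4}$ in (7).

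## VI. Conclusion

Near a nondegenerate solution, one momentum step per epoch suffices for square-root acceleration of individual runs of RCD. When momentum is applied every $t\ge2$ epochs and the gap is small, the guaranteed exponent exceeds the heavy-ball exponent for the mean. The ratio tends to two, which is the best possible limit for predetermined coefficients. The optimal constant for a fixed $t$, an explicit radius of convergence, and a version that needs no bound on the gap remain open.
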